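# Testing Convexity with Polynomially Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known testers for convexity in high dimension work by learning the unknown object, and they inherit the cost of learning. For sets in $d$-dimensional Gaussian space, the best bound is $2^{\tilde O(\sqrt d)\,\mathrm{poly}(1/\varepsilon)}$ queries, and it has been open whether $\mathrm{poly}(d,1/\varepsilon)$ queries suffice. We show that they do, with one-sided error and under every isotropic log-concave measure. We obtain the same conclusion for $L_1$ testing of bounded functions on the cube and for $L_2$ testing of Lipschitz functions in Gaussian space. If two-sided error is allowed, all three testers can be made non-adaptive. The main tool is a local-to-global inequality: a function that is locally convex outside a set of small measure and small perimeter coincides with a convex function on most of the space.

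## 1 Introduction

Many guarantees in learning and optimization assume that a decision region or a regression function is convex. Property testing asks how cheaply this assumption can be checked. Given black-box access to a set or a function, a tester must distinguish convex inputs from those that are $\varepsilon$-far from convex. One solution is to learn a convex hypothesis and compare it with the input, but in high dimension this is expensive (Klivans et al., 2008).

In analysis, convexity is a local property: a smooth function is convex as soon as its Hessian is positive semidefinite everywhere. A tester, however, can only verify this at *most* points. The usual passage from local to global convexity integrates the Hessian along segments. In high dimension, the segment between two typical points crosses regions of exponentially small measure, about which sampling says nothing. For monotonicity, directed isoperimetric inequalities supply the missing link between local and global violations (Khot et al., 2018; Ferreira Pinto, 2024). We prove an inequality that plays this role for convexity.

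Efficient convexity testers have long been known in dimensions one and two (Parnas et al., 2003; Raskhodnikova, 2003). Rademacher and Vempala (2004) began the study of the high-dimensional problem. They, and later Blais and Bommireddi (2020), showed that natural tests based on random segments or random convex hulls can need exponentially many queries. For sets in Gaussian space, Chen et al. (2017) showed that $2^{\tilde\Theta(\sqrt d)}$ random samples are necessary and sufficient at constant accuracy. No better algorithm was known with membership queries, where the lower bounds for standard testing are only polynomial (Chen et al., 2025). For functions, Berman et al. (2014) gave an $L_p$ tester on the cube whose cost is exponential in $d$, leaving open whether this is necessary. Ferreira Pinto et al. (2025) gave sample-based testers for Lipschitz functions in Gaussian space. We are not aware of an earlier $\mathrm{poly}(d,1/\varepsilon)$ bound in any of these settings.

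| Input and distance | Earlier upper bound | This paper |
|---|---|---|
| Sets, Gaussian measure | $2^{\tilde O(\sqrt d)\,\mathrm{poly}(1/\varepsilon)}$ | $\mathrm{poly}(d,1/\varepsilon)$ |
| $f:[0,1]^d\to[0,1]$, $L_1$ | $O_d(\varepsilon^{-d/2}+\varepsilon^{-1})$ | $\mathrm{poly}(d,1/\varepsilon)$ |
| 1-Lipschitz $f$, Gaussian $L_2$ | $d^{O(1/\varepsilon^2)}$ | $\mathrm{poly}(d,1/\varepsilon)$ |

Section 2 fixes the testing model. Section 3 states the local-to-global inequality and relates it to isoperimetry. In Section 4 we apply it to a smoothed version of the input, which yields the testers for functions. Section 5 reduces sets to functions, and Section 6 removes adaptivity. All proofs are in the appendices.

## 2 Convexity testing

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $B_r=B(0,r)$. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$. A *log-concave measure* is a probability measure with a log-concave Lebesgue density. It is *isotropic* if it has mean zero and identity covariance. Inputs are Borel measurable, and $0<\varepsilon\le 1/2$.

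**Distance to convexity.** A set $S$ is $\varepsilon$-far from convex under $\mu$ if $\mu(S\triangle K)>\varepsilon$ for every convex set $K$, including the empty set. A function is $\varepsilon$-far from a class of convex functions in a given norm if its distance to every member of the class exceeds $\varepsilon$.

**Testers.** A tester may draw points from $\mu$ and evaluate the input at points of its choice.

**Definition 1.** *An $\varepsilon$-tester accepts every convex input, and rejects every $\varepsilon$-far input, with probability at least $2/3$. It is one-sided if it never rejects a convex input. It is non-adaptive if it chooses all its queries before seeing any answer.*

Polynomial dependence on the dimension cannot be avoided in the models we consider.

**Proposition 1** (Chen et al., 2025). *For sets under $\gamma$ and a sufficiently small constant $\varepsilon$, every one-sided $\varepsilon$-tester makes $d^{\Omega(1)}$ queries. So does every non-adaptive $\varepsilon$-tester.*

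## 3 A local-to-global inequality

We describe the region where a function is known to be locally convex by a cutoff $\chi$. The integral of $1-\chi$ measures the mass of the remaining region, and the integral of $|\nabla\chi|$ measures its perimeter. The following theorem is proved in Appendix A.

**Theorem 1.** *Let $\mu$ be a log-concave measure on $\mathbb R^d$. Let $\chi:\mathbb R^d\to[0,1]$ be Lipschitz, with support of diameter at most $D<\infty$. Suppose that $f\in C^\infty(\mathbb R^d)$ satisfies $\nabla^2f\succeq0$ on $\{\chi>0\}$. Then there is a measurable set $A$ such that*

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle\qquad\text{for all }x,y\in A,\tag{1}$$

*and*

$$\mu(A^c)\le 3\int(1-\chi)\,d\mu+12D\int|\nabla\chi|\,d\mu .\tag{2}$$

Thus $f$ agrees on $A$ with a convex function, namely the supremum of its tangent planes at points of $A$. Inequality (1) holds for every pair of points of $A$, even when the segment between them leaves $\{\chi>0\}$. The constants in (2) depend neither on $d$ nor on the derivatives of $f$.

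### 3.1 The inequality and isoperimetry

The perimeter term is necessary already in dimension one. Let $\mu$ be uniform on $[-1,1]$, and let $f$ be smooth and equal to $-|x|$ for $|x|\ge t$. Local convexity fails on a set of measure at most $t$. Yet a set satisfying (1) must miss one of the intervals $(-1,-t)$ and $(t,1)$.

Theorem 1 also contains an isoperimetric statement. Suppose that $\{\chi>0\}$ consists of two separated pieces, and let $f$ equal $0$ on one and $1$ on the other. Then $A$ meets only one piece, so (2) bounds the measure of the smaller piece. This is an inequality of the type proved by Lovász and Simonovits (1993).

### 3.2 The inequality and transport maps

The proof adapts the Alexandrov–Bakelman–Pucci method, in the form that Cabré (2008) used for the isoperimetric inequality and that Cabré et al. (2016) extended to weighted measures. From that work we take the use of a Neumann problem to keep contact points off the boundary, and the bound on a Jacobian by its trace. Our operator has the inverse Hessian of $f$ as its coefficient matrix, as in the linearized Monge–Ampère equation (Caffarelli and Gutiérrez, 1997).

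Let $G$ be a region on which $f$ has positive definite Hessian. We lower the tangent plane at each $x\in\bar G$ by an amount $\varphi(x)\ge0$ and set

$$g(y)=\max_{x\in\bar G}\big\{f(x)+\langle\nabla f(x),y-x\rangle-\varphi(x)\big\}.\tag{3}$$

This function is convex for every choice of $\varphi$. An interior maximizer satisfies $y=T(x)$, where $T(x)=x+(\nabla^2f(x))^{-1}\nabla\varphi(x)$. We choose $\varphi$ by solving a smoothed obstacle problem, which ensures three things:

- the maximizer is interior for every $y\in G$;
- $\varphi$ nearly vanishes outside a set whose measure is controlled by the perimeter of $G$;
- on the set of maximizers, $T$ expands $\mu$ by at most a factor $e$.

Together these force $g(y)\approx f(y)$ for most $y$.

## 4 A tester for functions via smoothed Hessians

Let $\Omega$ be a convex body of diameter at most $D$. Let $\mu$ be a log-concave measure with $\operatorname{supp}\mu+B_r\subseteq\Omega$, and put $\Lambda=D/r$. The input is an arbitrary function $f:\Omega\to[0,1]$, extended by zero. After rescaling, we take $D=1$.

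Theorem 1 needs derivatives, so we smooth the input. Let $k(t)\propto\exp(-1/(1-t^2))$ be the standard bump density on $(-1,1)$, and let $Z$ have density $\kappa(z)=\prod_i k(z_i)$. Define $f_s(x)=\mathbb E f(x-sZ)$. Its partial derivatives are

$$\partial^\alpha f_s(x)=s^{-|\alpha|}\,\mathbb E\Big[f(x-sZ)\,\frac{\partial^\alpha\kappa(Z)}{\kappa(Z)}\Big],\tag{4}$$

so they can be estimated by sampling.

It is not enough to examine random directions. For example, $|x|^2-2x_1^2$ has negative curvature along a unit vector $u$ only when $u_1^2>1/2$, which is exponentially unlikely. Our tester therefore estimates the whole Hessian and then looks along its lowest eigenvector.

For sufficiently large universal constants $C_0,C_1$, the parameters are

$$\eta=\frac{\varepsilon}{10},\qquad s=\frac{\eta r}{\sqrt d},\qquad L=C_0\Big(\frac{\sqrt d}{s}\Big)^3,\qquad h=\frac{\eta}{2L},$$

$$\tau=\frac{\eta h^2}{24},\qquad m=\Big\lceil \frac{C_1}{\tau}\Big\rceil,\qquad p=\frac{\eta^2}{40L},\qquad N=\Big\lceil\frac{12}{p}\Big\rceil .$$

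**Definition 2** (Probes). *For $t\in[0,1]$, the probe $(w,b,t)$ queries $f$ at $w$, $w+tb$ and $w+b$. It fails if*
$$f(w+tb)-(1-t)f(w)-tf(w+b)>2\tau .$$

**Algorithm 1.** Run $N$ independent trials of the following steps, and reject if any probe fails.

1. Draw $x\sim\mu$. Average $m$ samples in (4) to obtain estimates $\hat q$ of $\nabla f_s(x)$ and $\hat H$ of $\nabla^2f_s(x)$.
2. Let $u$ be a unit eigenvector for the smallest eigenvalue of $\hat H$. Let $y$ maximize $\langle\hat q,\cdot\rangle$ over $\Omega$.
3. For each of $m$ fresh draws $z=-sZ$, run these probes:
   - *continuity:* $(x,\ z/\eta,\ \eta)$ and $\big(x+z,\ -(1+1/\eta)z,\ \eta/(1+\eta)\big)$;
   - *curvature:* $(x+z-hu,\ 2hu,\ 1/2)$;
   - *range:* $\big(x+z,\ (1-\eta)(y-x),\ h\big)$.

The continuity probes check that $f$ is close to $f_s$. The curvature probes check the hypothesis of Theorem 1. The range probes ensure that the resulting convex function can be kept within $[0,1]$ on all of $\Omega$. Appendix B proves the following guarantee.

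**Theorem 2.** *Algorithm 1 makes $O(d^9\Lambda^9\varepsilon^{-14})$ queries in two rounds.*

*(i) If $f$ is uniformly within $\tau$ of a convex function $\Omega\to[0,1]$, the algorithm always accepts.*

*(ii) The algorithm rejects with probability at least $9/10$, unless there is a convex $g:\mathbb R^d\to\mathbb R$ with*
$$0\le g\le1\text{ on }\Omega,\qquad\int|f-g|\,d\mu\le\varepsilon,\qquad \operatorname{Lip}(g)\le\operatorname{Lip}(f|_\Omega).$$

Here $\operatorname{Lip}(f|_\Omega)$ may be infinite, so no regularity is assumed. Every rejection comes with three collinear points that violate convexity. Two choices of $\Omega$ and $\mu$ give the results on functions announced in the introduction.

**Corollary 1.** *For functions $[0,1]^d\to[0,1]$, convexity has a one-sided $\varepsilon$-tester in $L_1$ with $\mathrm{poly}(d,1/\varepsilon)$ queries. The same holds in $L_q$ for every fixed $1\le q<\infty$.*

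**Corollary 2.** *For 1-Lipschitz functions on $\mathbb R^d$, there is a one-sided $\varepsilon$-tester with $\mathrm{poly}(d,1/\varepsilon)$ queries, where distance is measured in $L_2(\gamma)$ to the class of convex 1-Lipschitz functions.*

## 5 From convex functions back to convex sets

A convex set containing a ball is determined, up to its boundary, by its gauge about the center of that ball. The gauge is a convex function, and it can be evaluated with membership queries along a ray. Such reductions are standard in convex optimization (see, e.g., Lee et al., 2018). The same queries define a positively homogeneous function for an arbitrary set, and we apply Algorithm 1 to that function. Appendix C gives the details.

**Theorem 3.** *Let $\mu$ be an isotropic log-concave measure on $\mathbb R^d$, for instance $\gamma$. Convexity of sets under $\mu$ has a one-sided $\varepsilon$-tester that makes $\mathrm{poly}(d,1/\varepsilon)$ membership queries in three rounds.*

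Together with Proposition 1, this shows that the one-sided query complexity in Gaussian space is $d^{\Theta(1)}$ at small constant accuracy. One-sided testers that only see random samples need $2^{\Omega(d)}$ of them (Chen et al., 2017).

## 6 Testing without adaptivity

Algorithm 1 uses its second round to turn statistical evidence into an explicit violation. If occasional false rejections are acceptable, we can act on the estimates directly. The next result is shown in Appendix D.

**Theorem 4.** *In each of the settings of Corollary 1, Corollary 2 and Theorem 3, there is a non-adaptive two-sided $\varepsilon$-tester with $\mathrm{poly}(d,1/\varepsilon)$ queries.*

Chen et al. (2025) proved that non-adaptive *tolerant* testing of sets in Gaussian space needs $2^{\Omega(d^{1/4})}$ queries for some constant pair of distance thresholds. Theorem 4 therefore separates standard from tolerant non-adaptive testing of convexity.

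## 7 Conclusion

Under a log-concave measure, local convexity outside a set of small mass and small perimeter implies global convexity on most of the space. This gives convexity testers with polynomial query complexity for sets and for functions. We have not optimized the polynomials, and their optimal degrees remain open. Our results also do not cover the model of Rademacher and Vempala (2004), in which distance is normalized by the volume of the unknown set, because the reference measure there need not be log-concave.

## A Proofs of Section 3

We use the classical regularity theory for the conormal problem.

**Lemma 1** (Agmon et al., 1959; Lieberman, 2013). *Let $U$ be a bounded domain with smooth boundary and outer normal $\nu$. Let $Q$ be a smooth field of symmetric positive definite matrices on $\bar U$, and let $b$ be smooth on $\partial U$. Suppose that $\varphi\in W^{1,2}(U)$ is a weak solution of*
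$$\operatorname{div}(Q\nabla\varphi)=w\ \text{ in }U,\qquad \langle Q\nabla\varphi,\nu\rangle=b\ \text{ on }\partial U.$$
*Fix $0<\alpha<1$. If $w\in L^\infty(U)$, then $\varphi\in C^{1,\alpha}(\bar U)$. If $w\in C^{0,\alpha}(\bar U)$, then $\varphi\in C^{2,\alpha}(\bar U)$.*

The next lemma is the core of the argument.

**Lemma 2.** *Let $\mu$ have a smooth, positive, log-concave density $\rho$. Let $G$ be an open set with smooth boundary and diameter at most $D$, and put $P(G)=\int_{\partial G}\rho\,d\mathcal H^{d-1}$. Let $f\in C^\infty(\mathbb R^d)$ have Hessian $H\succ0$ on $\bar G$. For every $\theta>0$ there is a convex $g:\mathbb R^d\to\mathbb R$ with $\operatorname{Lip}(g)\le\max_{\bar G}|\nabla f|$ and*
$$\mu\big(\{y\in G:|f(y)-g(y)|>\theta\}\big)\le4DP(G)+\theta .$$

*Proof.* The set $G$ has finitely many components, and their closures are disjoint. Discard each component $U$ with $\mu(U)\le DP(U)$, charging its measure to its own perimeter. If nothing remains, take $g=0$. We may thus assume that $0<DP(U)<\mu(U)$ for every component $U$.

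*Step 1: the potential.* Fix $0<\delta<1$. Let $\beta:\mathbb R\to[0,1]$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\delta,\infty)$. Put $\mathsf B(t)=\int_0^t\beta$. On each component $U$, consider the convex continuous functional on $W^{1,2}(U)$

$$\mathcal E(\varphi)=\int_U\Big(\tfrac12\langle H^{-1}\nabla\varphi,\nabla\varphi\rangle+\mathsf B(\varphi)\Big)d\mu-D\int_{\partial U}\varphi\rho\,d\mathcal H^{d-1}.$$

Let $\bar\varphi$ be the mean of $\varphi$ on $U$. The function $\mathsf B$ is 1-Lipschitz and satisfies $\mathsf B(t)\ge t_+-\delta$. The Poincaré and trace inequalities on $U$ therefore give constants $c,C>0$, independent of $\varphi$, with

$$\mathcal E(\varphi)\ge c\|\nabla\varphi\|_2^2-C\|\nabla\varphi\|_2+\mu(U)(\bar\varphi_+-\delta)-DP(U)\,\bar\varphi .$$

Since $0<DP(U)<\mu(U)$, the functional is coercive and has a minimizer. Let $\varphi$ be the function on $G$ formed by these minimizers, and set $v=H^{-1}\nabla\varphi$. The Euler–Lagrange equation reads

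$$\int_G\big(\langle v,\nabla\xi\rangle+\beta(\varphi)\xi\big)\,d\mu=D\int_{\partial G}\xi\rho\,d\mathcal H^{d-1}\qquad\text{for all }\xi\in W^{1,2}(G).\tag{5}$$

Apply both parts of Lemma 1 in turn, with $Q=\rho H^{-1}$ and $w=\rho\beta(\varphi)$. This shows that $\varphi\in C^2(\bar G)$ and

$$\operatorname{div}v+\langle\nabla\log\rho,v\rangle=\beta(\varphi)\ \text{ in }G,\qquad\langle v,\nu\rangle=D\ \text{ on }\partial G.\tag{6}$$

*Step 2: the potential is small on most of $G$.* We use three test functions in (5).

First take $\xi=\max(-\varphi,0)$. The left side is $-\int_G\langle H^{-1}\nabla\xi,\nabla\xi\rangle\,d\mu\le0$, and the right side is non-negative. So $\xi$ has zero gradient and zero trace, which gives $\varphi\ge0$.

Next take $\xi=1$. This gives
$$\mu(\{\varphi\ge\delta\})\le\int_G\beta(\varphi)\,d\mu=DP(G).$$

Finally take $\xi=(\delta-\varphi)_+$. This gives
$$\int_{\{\varphi<\delta\}}\langle Hv,v\rangle\,d\mu\le\int_G\beta(\varphi)(\delta-\varphi)_+\,d\mu\le\delta.$$

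Choose $c_0>0$ with $H\succeq c_0I$ on $\bar G$. By Markov's inequality, the set
$$W=\{x\in G:\ \varphi(x)\ge\delta\ \text{ or }\ |v(x)|>\delta^{1/4}\}$$
satisfies

$$\mu(W)\le DP(G)+\sqrt\delta/c_0.\tag{7}$$

*Step 3: maximizers are interior.* Define $g$ by (3). It is convex, with $\operatorname{Lip}(g)\le\max_{\bar G}|\nabla f|$. Put $T(x)=x+v(x)$. Fix $y\in G$, and let $\Psi(x)$ be the expression maximized in (3). Then

$$\nabla\Psi(x)=H(x)(y-x)-\nabla\varphi(x)=H(x)\big(y-T(x)\big).\tag{8}$$

Suppose that a maximizer $x$ lies on $\partial G$. Then $\nabla\Psi(x)=t\nu$ for some $t\ge0$, so (6) and (8) give
$$\langle y-x,\nu\rangle-D=t\langle H^{-1}\nu,\nu\rangle\ge0.$$
This is impossible, because $y$ is an interior point and hence $|y-x|<D$.

Every maximizer $x$ is therefore interior, and $T(x)=y$. Differentiating (8) at such a point gives $\nabla^2\Psi(x)=-H(x)\nabla T(x)$, where $\nabla T$ is the Jacobian matrix. Hence $x$ belongs to
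$$\Gamma=\{x\in G:\ H(x)\nabla T(x)\text{ is symmetric and positive semidefinite}\}.$$

*Step 4: $T$ has bounded expansion on $\Gamma$.* On $\Gamma$, the matrix $\nabla T$ is similar to $H^{-1/2}(H\nabla T)H^{-1/2}$. Its eigenvalues are thus real and non-negative. Applying $t\le e^{t-1}$ to each of them yields
$$0\le\det\nabla T\le e^{\operatorname{tr}\nabla T-d}=e^{\operatorname{div}v}.$$
Concavity of $\log\rho$ gives $\rho(T(x))\le\rho(x)e^{\langle\nabla\log\rho(x),v(x)\rangle}$. Multiplying these bounds and using (6),
$$\rho(T(x))\det\nabla T(x)\le\rho(x)\,e^{\beta(\varphi(x))}\le e\,\rho(x)\qquad\text{for }x\in\Gamma.$$
The area formula for the $C^1$ map $T$ now shows that

$$\mu\big(T(W\cap\Gamma)\big)\le e\,\mu(W).\tag{9}$$

*Step 5: comparison of $f$ and $g$.* Let $y\in G$ lie outside $W\cup T(W\cap\Gamma)$. Taking $x=y$ in (3) gives $g(y)\ge f(y)-\delta$.

For the reverse bound, let $x$ be a maximizer in (3). By Step 3, $x\in\Gamma$ and $T(x)=y$, so $x\notin W$. Thus $|y-x|=|v(x)|\le\delta^{1/4}$. Since $\varphi\ge0$, Taylor's theorem gives
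$$g(y)\le f(x)+\langle\nabla f(x),y-x\rangle\le f(y)+C'\sqrt\delta,$$
where $C'$ depends only on $f$ and $G$.

By (7) and (9), the excluded points have measure at most $(1+e)\big(DP(G)+\sqrt\delta/c_0\big)$. Neither $c_0$ nor $C'$ depends on $\delta$, so the lemma follows by taking $\delta$ small. ∎

***Proof of Theorem 1.*** Let $\Delta$ be the right side of (2). If $\Delta\ge1$, take $A=\emptyset$. Assume from now on that $\Delta<1$.

Let $\chi_j$ be standard mollifications of $\chi$, let $\mu_j=\mu*\mathcal N(0,I/j)$, and let $f_j=f+|x|^2/j$. Each $\mu_j$ has a smooth positive log-concave density, and $\mu_j\to\mu$ in total variation. Also $\chi_j\to\chi$ uniformly, and $\nabla\chi_j\to\nabla\chi$ boundedly almost everywhere. For large $j$, the set $\{\chi_j\ge1/3\}$ lies in $\{\chi>0\}$, where $\nabla^2f_j\succ0$.

By the coarea formula and Sard's theorem, there is a regular value $t_j\in(1/3,2/3)$ such that $G_j=\{\chi_j>t_j\}$ has $\mu_j$-perimeter at most $3\int|\nabla\chi_j|\,d\mu_j$. Markov's inequality gives $\mu_j(G_j^c)\le3\int(1-\chi_j)\,d\mu_j$. Lemma 2, with $\theta=1/j$, now provides convex functions $g_j$ with uniformly bounded Lipschitz constants and

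$$\mu\big(G_j^c\cup\{|f_j-g_j|>1/j\}\big)\le\Delta+o(1).$$

Because $\Delta<1$, for large $j$ the function $g_j$ is within $1/j$ of $f_j$ at some point of $\operatorname{supp}\chi$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a convex function $g$. Fatou's lemma gives $\mu(\{f\ne g\})\le\Delta$.

The locally Lipschitz function $f-g$ has zero gradient almost everywhere on its zero set. Let $A$ be the set of points at which $g$ is differentiable, $g=f$ and $\nabla g=\nabla f$. Then $\mu(A^c)\le\Delta$, and (1) follows from the convexity of $g$. ∎

## B Proofs of Section 4

***Proof of Theorem 2.*** The number of queries is $O(Nm)=O(L^3/\eta^5)=O(d^9\Lambda^9\varepsilon^{-14})$. The trials can be run in parallel, so two rounds suffice.

All queries lie in $\Omega$. Indeed $|z|\le s\sqrt d=\eta r$ and $h\le r/2$, which covers the estimation queries and the continuity and curvature probes. The far endpoint of a range probe is $(1-\eta)y+\eta(x+z/\eta)$, a convex combination of points of $\Omega$.

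Part (i) is now immediate from Definition 2. We prove (ii).

*Step 1: derivative bounds.* The integrals $\int(k^{(j)})^2/k$ are finite for $j\le3$. Since $\kappa$ is a product, the weights $\partial^\alpha\kappa/\kappa$ with $|\alpha|\le3$ have second moments bounded by a universal constant. By (4), the $j$-th derivative of $f_s$ has multilinear norm at most $C_0(\sqrt d/s)^j\le L$ for $j\le3$. Summing the variances of the entries also gives

$$\mathbb E|\hat q-\nabla f_s(x)|^2+\mathbb E\|\hat H-\nabla^2f_s(x)\|_F^2=O\Big(\frac{d^2}{ms^4}\Big).\tag{10}$$

Call the estimates *accurate* if both errors are at most $\eta/4$. For large $C_1$, this has probability at least $1/2$ at every $x$.

Write $\ell_x(y)=f_s(x)+\langle\nabla f_s(x),y-x\rangle$, and define
$$E_{\rm c}=\{x:\lambda_{\min}(\nabla^2f_s(x))<-\eta\},\qquad E_{\rm r}=\{x:\max_\Omega\ell_x>1+4\eta\}.$$

*Step 2: points of $E_{\rm c}\cup E_{\rm r}$ are detected.* Condition on $x$ and on accurate estimates. For a given probe, let $V\le1$ be the left side of the inequality in Definition 2.

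If $x\in E_{\rm c}$, then $\langle\nabla^2f_s(x)u,u\rangle\le-\eta/2$. For a curvature probe, Taylor's theorem gives
$$\mathbb EV=f_s(x)-\frac{f_s(x+hu)+f_s(x-hu)}2\ge\frac{\eta h^2}4-\frac{Lh^3}6=4\tau .$$

If $x\in E_{\rm r}$, then $\ell_x(y)\ge1+3\eta$, because $\hat q$ is accurate and $\Omega$ has diameter at most 1. With $b=(1-\eta)(y-x)$, it follows that $\ell_x(x+b)\ge(1-\eta)(1+3\eta)\ge1+\eta$. For a range probe,
$$\mathbb EV=f_s(x+hb)-(1-h)f_s(x)-hf_s(x+b)\ge h\big(\ell_x(x+b)-1\big)-\frac{Lh^2}2\ge\frac{3\eta h}4\ge4\tau .$$

In both cases $\mathbb EV\le2\tau+\mathbb P(V>2\tau)$, so the probe fails with probability at least $2\tau$. One of its $m$ repetitions then fails with probability at least $1/2$. Hence a trial rejects with probability at least $\frac14\mu(E_{\rm c}\cup E_{\rm r})$.

If a trial rejects with probability greater than $p/4$, the algorithm rejects with probability at least $1-e^{-3}>9/10$. Assume that this is not the case. Then $\mu(E_{\rm c}\cup E_{\rm r})\le p$, and a pair of continuity probes contains a failure with probability at most $p$. It remains to construct $g$.

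*Step 3: $f$ is close to $f_s$.* If neither continuity probe fails, then $|f(x+z)-f(x)|\le\eta+2\tau\le2\eta$. Therefore

$$\int|f-f_s|\,d\mu\le2\eta+p.\tag{11}$$

*Step 4: $f_s$ is close to a convex function.* Let $\psi$ equal $0$ on $(-\infty,-2\eta]$, equal $1$ on $[-\eta,\infty)$, and be affine in between. Set
$$\chi(x)=\psi\big(\lambda_{\min}(\nabla^2f_s(x))\big)\,\big(1-\operatorname{dist}(x,\Omega)\big)_+ .$$
This function is Lipschitz, and its support has diameter at most 3. The map $x\mapsto\lambda_{\min}(\nabla^2f_s(x))$ is $L$-Lipschitz, so $\mu$-almost everywhere
$$1-\chi\le\mathbf 1_{E_{\rm c}},\qquad|\nabla\chi|\le(L/\eta)\mathbf 1_{E_{\rm c}}.$$

The function $f_s+\eta|x|^2$ has positive semidefinite Hessian on $\{\chi>0\}$. Theorem 1 gives a set $A$ with $\mu(A^c)\le3p+36pL/\eta\le\eta$ and

$$\ell_x(y)\le f_s(y)+\eta|y-x|^2\qquad\text{for all }x,y\in A.\tag{12}$$

Let $A'=(A\cap\operatorname{supp}\mu)\setminus E_{\rm r}$, and define
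$$g=\max\Big\{0,\ \sup_{x\in A'}\ell_x-4\eta\Big\}.$$
This function is convex. It takes values in $[0,1]$ on $\Omega$, since $A'$ avoids $E_{\rm r}$. Each $\ell_x$ with $x\in\operatorname{supp}\mu$ has slope at most $\operatorname{Lip}(f|_\Omega)$, so $g$ satisfies the Lipschitz bound.

For $y\in A'$, inequality (12) and the identity $\ell_y(y)=f_s(y)$ give $f_s(y)-4\eta\le g(y)\le f_s(y)$. Hence $\int|f_s-g|\,d\mu\le5\eta+p$. Combining this with (11) yields $\int|f-g|\,d\mu\le7\eta+2p\le\varepsilon$. ∎

***Proof of Corollary 1.*** Take $\Omega=[0,1]^d$ and $r=\varepsilon/(4d)$, and let $\mu$ be uniform on $[r,1-r]^d$. Then $\Lambda=4d^{3/2}/\varepsilon$, and the rest of the cube has volume at most $\varepsilon/2$. For functions with values in $[0,1]$,
$$\|f-g\|_1\le\int|f-g|\,d\mu+\varepsilon/2 .$$
Apply Theorem 2 with accuracy $\varepsilon/2$. For $L_q$, replace $\varepsilon$ by $\varepsilon^q$ and use $\|f-g\|_q^q\le\|f-g\|_1$. ∎

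***Proof of Corollary 2.*** Let $R=10d/\varepsilon$, $\Omega=B_{2R}$ and $\mu=\gamma(\cdot\mid B_R)$, so that $\Lambda=4$. Apply Theorem 2, with accuracy $\varepsilon'=\varepsilon^2/(32R^2)$, to
$$\tilde f=\frac12+\frac{f-f(0)}{4R}.$$
Convex inputs are always accepted.

Suppose that a function $\tilde g$ as in Theorem 2(ii) exists. Then $g=f(0)+4R(\tilde g-\frac12)$ is convex and 1-Lipschitz, and $|g(0)-f(0)|\le2R$. Outside $B_R$ we thus have $|f(x)-g(x)|\le4|x|$. Since $\int|x|^4d\gamma\le3d^2$,
$$\int|f-g|^2\,d\gamma\le16R^2\varepsilon'+\frac{48d^2}{R^2}<\varepsilon^2 .$$
So no such $\tilde g$ exists for an $\varepsilon$-far input, which is then rejected with probability at least $9/10$. ∎

## C Proofs of Section 5

Let $\rho$ be the upper semicontinuous density of $\mu$, and let $x_0$ be a point where it is maximal. Put
$$R=\sqrt{8d/\varepsilon},\qquad M=2d+2\log\frac{800d}{\varepsilon},\qquad a_0=\frac{\varepsilon}{1600\,d(d+1)}.$$
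Isotropy gives $\mu(B_R^c)\le\varepsilon/8$. For an input set $S$, write $S'=S\cap B_R$. Call a point $o$ *heavy* if $\rho(o)\ge e^{-M}\rho(x_0)$. The heavy points form a convex set.

**Lemma 3.** *(i) If $o$ is heavy, $E$ is measurable and $0\le t\le1/2$, then*
$$\mu\big(o+(1-t)(E-o)\big)\ge e^{-2Mt}\mu(E).$$

*(ii) Suppose that $\mu(S')\ge\varepsilon/4$. Let $z_0,\dots,z_d$ be independent draws from $\mu(\cdot\mid S')$, with average $o$. With probability at least $0.98$, all of $z_0,\dots,z_d$ and $o$ are heavy, and $B(o,a_0)\subseteq\operatorname{conv}\{z_0,\dots,z_d\}$.*

*Proof.* (i) Log-concavity gives
$$\rho(o+(1-t)(x-o))\ge\rho(x)^{1-t}\rho(o)^t\ge e^{-Mt}\rho(x).$$
The Jacobian of the contraction is $(1-t)^d\ge e^{-2dt}\ge e^{-Mt}$.

(ii) If $x$ is not heavy, then
$$\rho(x)\le e^{-M/2}\sqrt{\rho(x)\rho(x_0)}\le e^{-M/2}\rho\Big(\frac{x+x_0}2\Big).$$
Such points have total measure at most $2^de^{-M/2}\le\varepsilon/(800d)$. By a union bound, all the $z_i$ are heavy except with probability $0.01$, and then so is $o$.

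One-dimensional marginals of an isotropic log-concave measure have density at most 1 (Lovász and Vempala, 2007, Lemma 5.5). Let $t=(d+1)a_0$. Given the other points, $z_i$ lies within distance $t$ of their affine hull with probability at most $8t/\varepsilon$. Except with probability $0.01$, all heights of the simplex are therefore at least $t$. Its centroid is then at distance at least $a_0$ from every facet hyperplane. ∎

**Lemma 4.** *Given $o\in B_R$ and $0<a\le1$, there is a two-round procedure with $\mathrm{poly}(d,1/\varepsilon,1/a)$ membership queries and the following properties. It never rejects if $S$ is convex and $B(o,a)\subseteq S'$. It rejects with probability at least $9/10$ if $S$ is $\varepsilon$-far from convex and $o$ is heavy.*

*Proof.* Put $\delta=\varepsilon/(240M)$ and $\varepsilon'=a\delta\varepsilon/(24R)$. Let $\tau$ be the tolerance in Theorem 2 for $\Omega=B_{2R}$, the measure $\mu(\cdot\mid B_R)$ and accuracy $\varepsilon'$. Set $\tau'=\min(\tau,\delta)$.

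For a unit vector $\omega$, consider the radii $a(1+i\tau')\le2R$, where $i=0,1,\dots$. Let $\hat r(\omega)$ be the largest of these for which the corresponding point on the ray from $o$ in direction $\omega$ lies in $S'$. If there is none, let $\hat r(\omega)=a$. Define
$$\hat J(o+t\omega)=\frac{t}{\hat r(\omega)}\quad(t\ge0),\qquad f=\frac{a}{3R}\,\hat J .$$
Then $f$ maps $\Omega$ into $[0,1]$. Each evaluation costs polynomially many non-adaptive membership queries.

Call $x$ *inconsistent* if either $\hat J(x)\le1$ and $x\notin S'$, or $\hat J(x)>1+\delta$ and $x\in S'$. The procedure draws $\lceil24/\varepsilon\rceil$ points from $\mu$ and rejects if one is inconsistent. It also runs Algorithm 1 on $f$ with accuracy $\varepsilon'$, and rejects if that algorithm does.

*Completeness.* Suppose that $S'$ is convex and contains $B(o,a)$. Let $J$ be its gauge about $o$, which is a convex function. The true radial function satisfies $\hat r\le r\le\hat r+a\tau'$, so $J\le\hat J\le(1+\tau')J$. Thus $f$ is within $\tau$ of the convex function $aJ/(3R):\Omega\to[0,1]$. Moreover, the segment from $o$ to $o+\hat r(\omega)\omega$ lies in $S'$, and $\hat J\le1+\delta$ on $S'$. No point is inconsistent, and the procedure accepts.

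*Soundness.* Let $S$ be arbitrary and let $o$ be heavy. We first bound the measure of the shell $E=\{|\hat J-1|\le\delta\}$. Since $\hat J$ is positively homogeneous about $o$, the sets
$$o+(1-4j\delta)(E-o),\qquad 0\le j\le\lfloor1/(4M\delta)\rfloor,$$
are disjoint. By Lemma 3(i), each has measure at least $e^{-2}\mu(E)$. Hence $\mu(E)\le4e^2M\delta\le\varepsilon/8$.

Suppose that the procedure rejects with probability less than $9/10$. Then the inconsistent points have measure at most $\varepsilon/8$, and Theorem 2(ii) supplies a convex function $g$. Write $g'=3Rg/a$. By Markov's inequality,
$$\mu\big(B_R\cap\{|\hat J-g'|>\delta\}\big)\le\frac{3R\varepsilon'}{a\delta}=\frac\varepsilon8 .$$

Consider the convex set $K=B_R\cap\{g'\le1\}$. Let $x\in B_R\setminus E$ be a consistent point with $|\hat J(x)-g'(x)|\le\delta$. If $\hat J(x)<1-\delta$, then $x$ belongs to both $S$ and $K$. If $\hat J(x)>1+\delta$, it belongs to neither. Each of the four excluded sets has measure at most $\varepsilon/8$, so $\mu(S\triangle K)\le\varepsilon/2$. Thus $S$ is not $\varepsilon$-far from convex. ∎

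***Proof of Theorem 3.*** Draw $\lceil Cd/\varepsilon\rceil$ points from $\mu$, for a large constant $C$, and query them. Accept if fewer than $d+1$ lie in $S'$. Otherwise let $o$ be the centroid of the first $d+1$ that do, and accept if their convex hull does not contain $B(o,a_0)$. In the remaining case, run the procedure of Lemma 4 with center $o$ and radius $a_0$.

If $S$ is convex, that procedure is called only when $B(o,a_0)\subseteq S'$, so the tester never rejects.

If $S$ is $\varepsilon$-far from convex, comparison with the empty set shows that $\mu(S')\ge7\varepsilon/8$. With probability at least $0.98$, the first round finds $d+1$ points of $S'$. Conditionally on the labels, these are independent draws from $\mu(\cdot\mid S')$. By Lemmas 3(ii) and 4, the tester rejects with probability at least $0.98^2\cdot0.9>2/3$. ∎

## D Proofs of Section 6

***Proof of Theorem 4.*** *Functions.* Modify each trial of Algorithm 1 as follows. Keep the continuity probes and drop the others. Also estimate $f_s(x)$ by its sample mean $\hat v$, and put $\hat\ell(y)=\hat v+\langle\hat q,y-x\rangle$. Reject if a continuity probe fails, if $\lambda_{\min}(\hat H)<-\eta/2$, or if $\max_\Omega\hat\ell>1+3\eta$. No query now depends on an earlier answer.

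Multiply $m$ by a large constant times $N$. By (10), its analogue for $\hat v$, and a union bound, with probability at least $0.99$ all three estimates are within $\eta/4$ in every trial. On this event, $|\hat\ell-\ell_x|\le\eta/2$ on $\Omega$, and every trial with $x\in E_{\rm c}\cup E_{\rm r}$ rejects.

So the algorithm rejects with probability at least $9/10$, unless $\mu(E_{\rm c}\cup E_{\rm r})\le p$ and a pair of continuity probes contains a failure with probability at most $p$. Steps 3 and 4 of the proof of Theorem 2 use only these two facts. Conclusion (ii) of that theorem therefore still holds.

For completeness, suppose that $f$ is within $\tau$ of a convex $g:\Omega\to[0,1]$. By (4), the value, gradient and Hessian of $f_s-g_s$ have norm at most $L\tau\le\eta/8$. The function $g_s$ is convex, with values in $[0,1]$, on the convex set $\{w:B(w,\eta r)\subseteq\Omega\}$. This set contains a neighborhood of $x$, as well as $\eta x+(1-\eta)\Omega$. Hence $\nabla^2g_s(x)\succeq0$, and the tangent plane of $g_s$ at $x$ is at most $1/(1-\eta)\le1+2\eta$ on $\Omega$. When the estimates are within $\eta/4$, it follows that
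$$\lambda_{\min}(\hat H)\ge-3\eta/8,\qquad\max_\Omega\hat\ell\le1+11\eta/4 .$$
The algorithm thus accepts with probability at least $0.99$. The reductions in Corollaries 1 and 2 add no adaptivity.

*Sets.* With the modified algorithm, the procedure of Lemma 4 is non-adaptive once its center is given, and its completeness error is at most $0.01$. It remains to choose the center.

Put $t=1/(200M)$ and $a=ta_0$. Draw $\lceil C/\varepsilon\rceil$ points from $\mu$. Query these points, and at the same time make all the queries of Lemma 4, with radius $a$, for each of them that lies in $B_R$. Accept if less than a fraction $\varepsilon/2$ of the points lie in $S'$. Otherwise let $o$ be the first point in $S'$, and return the answer of the procedure centered at $o$. Conditionally on the labels, $o$ has law $\mu(\cdot\mid S')$.

If $S$ is $\varepsilon$-far from convex, then $\mu(S')\ge7\varepsilon/8$. For large $C$, the tester reaches the last step with probability at least $0.99$. The center is heavy with probability at least $0.98$, so Lemma 4 gives rejection with probability greater than $2/3$.

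Now let $S$ be convex. If $\mu(S')<\varepsilon/4$, the first step accepts with probability at least $0.99$. Otherwise Lemma 3(ii) shows that $S'$ contains a ball $B(o^*,a_0)$ with $o^*$ heavy. By Lemma 3(i), the contracted set $o^*+(1-t)(S'-o^*)$ carries at least a fraction $0.99$ of the mass of $S'$. By convexity, each of its points is the center of a ball of radius $ta_0=a$ inside $S'$. The tester therefore accepts with probability at least $0.98$. ∎
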